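# Dimension-Free Rigidity of the Generalized Hoeffding-Sobol Condition – Application to Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Hoeffding-Sobol decomposition of Chastaing, Gamboa and Prieur assumes that, for every splitting of the $p$ inputs into two groups, the joint density is at least $M$ times the product of the two marginal densities. We ask how much dependence this allows when $p$ is large. Iterating the assumption bounds the density below by $M^{p-1}$ times the product of its univariate marginals. We show that $p-1$ can be replaced by a random exponent which, under this product, has mean $O(\log(1+1/M))$ and a Poisson-type tail, whatever $p$. The largest possible mean is determined up to absolute constants. It follows that an infinite sequence satisfying the assumption has a law equivalent to the product of its marginals. We also prove that the total sensitivity indices of any model sum to at least $M/(1+\pi^2)$, which is optimal up to the numerical factor, and we remove $p$ from the stability inequality behind the decomposition.

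## 1 Introduction

Variance-based sensitivity analysis (SA) shares the variance of a model output among its inputs. For independent inputs, it rests on the Hoeffding-Sobol decomposition. For dependent inputs, Chastaing, Gamboa and Prieur [8], building on Stone [23] and Hooker [13], obtained a unique hierarchically orthogonal functional decomposition (HOFD). Their hypothesis is that

$$p_X\ge M\,p_{X_u}\,p_{X_{u^c}}\qquad\text{for every } u\subseteq\{1,\dots,p\}.$$

For two inputs, they showed that the copula is then a mixture giving weight $M$ to independence. For $p$ inputs, induction only gives the weight $M^{p-1}$. Their key inequality also deteriorates quickly, its constant being $(1-\sqrt{1-M})^{2^p-1}$.

Owen and Prieur [19] pointed out that the hypothesis excludes holes in the support and correlated Gaussian vectors. These obstructions are already present for $p=2$. Later, Il Idrissi *et al.* [14] obtained the HOFD under assumptions on angles between subspaces. Ferrere *et al.* [10] built an adapted Riesz basis for densities bounded from above and below.

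Outside SA, several results deduce a global product structure from partial information. The product test of Harrow and Montanaro [11], applied to $\sqrt{p_X}$, shows that near independence across a random splitting forces closeness to some product measure, with a loss independent of $p$. We refer to Beckey *et al.* [4] and Bao *et al.* [3] for recent developments. Austin [2] studied approximation by mixtures of product measures, and Arnese and Lacker [1] the near independence of typical marginals. Bradley [5] showed that some mixing conditions over unrestricted index sets force a stationary random field to be $m$-dependent. These results do not provide a lower bound on the density.

Here, we ask what the hypothesis of [8] says about the joint distribution when $p$ is large. To our knowledge, this question has not been considered. Let $N$ be the smallest nonnegative exponent such that

$$p_X\ge M^{N}\,p_{X_1}\cdots p_{X_p}.$$

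We prove that the largest possible mean of $N$, under the product of the marginals, has order $\min\{p-1,\log(1+1/M)\}$. So the naive exponent $p-1$ has the right order until $p$ reaches about $\log(1/M)$, and further inputs do not increase the order of the mean. Although $N$ has no deterministic bound free of $p$, its tail is of Poisson type uniformly in $p$. In particular, the largest Kullback-Leibler divergence of the product of the marginals from the joint law has order $\log^2(1/M)$ as $M\to0$.

We then turn to variances. The Efron-Stein inequality [9, 22] has been extended to dependent variables under bounds on a matrix of pairwise dependence coefficients; see Peyre [20] and Caputo *et al.* [7]. We show that the hypothesis of [8] alone implies it, for every $M>0$, with a constant of the optimal order $1/M$. This yields a stability inequality for the HOFD that does not involve $p$.

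Section 2 contains the main result, Theorem 1. Section 3 gives the examples showing its sharpness. Section 4 deals with sensitivity indices, and Section 5 with open questions. The proofs are gathered in the Appendix.

## 2 Comparison with the independent distribution

### 2.1 Notation and standing assumptions

Let $\mathbf X=(X_1,\dots,X_p)$, $p\ge2$, have law $P_X$, and let $\mathcal P_p=\{1,\dots,p\}$. For $u\subseteq\mathcal P_p$, we write $X_u=(X_i)_{i\in u}$ and $u_{\le j}=\{i\in u: i\le j\}$, and we define $u_{<j}$ likewise. The symbols $\mathbb E$, $V$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $P_X$ and $L^2(P_X)$. We keep the two conditions of [8], with their labels.

> **(C.1)** $P_X$ has a density $p_X$ with respect to a product $\nu$ of $\sigma$-finite measures.

> **(C.2)** For every $u\subseteq\mathcal P_p$, $\;p_X\ge M\,p_{X_u}p_{X_{u^c}}$ $\;\nu$-a.e.

As $M=1$ means independence, we take $0<M<1$. We set

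$$\ell=\log(1+1/M),\qquad \mu=P_{X_1}\otimes\cdots\otimes P_{X_p},\qquad w_u=\frac{p_{X_u}}{\prod_{i\in u}p_{X_i}},\qquad w=w_{\mathcal P_p}.$$

Thus $w=dP_X/d\mu$, $w_u=\mathbb E_\mu(w\mid X_u)$ and $w_\emptyset=w_{\{i\}}=1$. Integrating (C.2) gives

$$w_{u\cup v}\ge M\,w_u w_v\qquad\text{whenever } u\cap v=\emptyset. \tag{1}$$

Hence $w\ge M^{p-1}$, and $P_X$ and $\mu$ have the same null sets. Pointwise statements are understood outside these sets.

**Definition 1.** The *dependence exponent* is $N=\max\{0,\ \log w/\log M\}$. It satisfies $w\ge M^N$ and $N\le p-1$.

### 2.2 Blocks of nearly independent inputs

The first step is to split the inputs into a number of blocks that does not depend on $p$, within each of which they are almost independent.

**Lemma 1.** *Assume (C.1) and (C.2), and let $0<\theta<1$. There is a partition of $\mathcal P_p$ into at most $2+48\ell/\theta$ blocks such that every subset $B$ of a block satisfies*

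$$\mu\Big(\min_j w_{B_{\le j}}<M^9\Big)\le\theta\qquad\text{and}\qquad \Big\|P_{X_B}-\bigotimes_{i\in B}P_{X_i}\Big\|_{TV}\le\sqrt\theta .$$

For instance, if every pair of inputs is at total variation distance more than $\varepsilon$ from independence, the blocks obtained with $\theta=\varepsilon^2$ are singletons. Then $\ell\ge(p-2)\varepsilon^2/48$, so $M$ is exponentially small in $p$.

The idea of the proof is to color the coordinates at random with two colors, and to fill each color from its own independent copy of $\mathbf X$. By (C.2), the resulting vector has bounded relative entropy with respect to $P_X$. Hence the two colors must give nearly the same prediction of the next coordinate. These two predictions are independent, so both are close to their common mean, which is the marginal law.

### 2.3 Dimension-free lower bound on the density

**Theorem 1.** *Assume (C.1) and (C.2). Then*

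$$\mathbb E_\mu(N)\le\min\{p-1,\ 2100\,\ell\}, \tag{2}$$

*and, for every integer $k\ge1$,*

$$\mu\Big(p_X\le M^{21k}\prod_{i=1}^p p_{X_i}\Big)=\mu(N\ge 21k)\le\Big(\frac{256\,\ell}{k}\Big)^{k}. \tag{3}$$

*Conversely, for every $p\ge 2$ and $0<M<1$, some distribution satisfying (C.1) and (C.2) has $\mathbb E_\mu(N)\ge\frac1{24}\min\{p-1,\ell\}$.*

The numerical constants have not been optimized.

**Corollary 1.**

1. *Let $D(p,M)$ be the supremum of $KL(\mu\,\|\,P_X)$ over the distributions satisfying (C.1) and (C.2). Then*
$$\frac1{24}\le\frac{D(p,M)}{\log(1/M)\,\min\{p-1,\ell\}}\le 2100 .$$
2. *Under (C.1) and (C.2), $\mathbb E_\mu(w^{-q})\le C(M,q)$ for every $q>0$. Moreover, $\|g\|_{L^r(\mu)}\le C'(M,r)\,\|g\|$ for every $1\le r<2$ and $g\in L^2(P_X)$. These constants do not depend on $p$.*

Thus a metamodel that is accurate in $L^2(P_X)$ stays accurate in $L^r$, $r<2$, when the inputs are sampled independently, however many they are. Example 2 shows that this fails for $r=2$.

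The next consequence is in the spirit of Kakutani's theorem [17], which compares two product measures.

**Corollary 2.** *Let $(X_i)_{i\ge1}$ be a sequence whose initial segments satisfy (C.1) and (C.2) with the same $M$. Then its law is equivalent to $\bigotimes_{i\ge1}P_{X_i}$. If the sequence is stationary, it is i.i.d.*

## 3 Examples of distributions

The claims in this section are checked in Appendix B.

### 3.1 An extremal distribution

**Example 1.** Let $X_1,\dots,X_n$ be successive draws from a Pólya urn with $m\ge n^2$ colors, each of initial weight $s/m$. Complete them with $p-n$ independent inputs. Choose

- $n=2$ and $s=M/(1-M)$ if $M>1/16$;
- $n-1=\min\{p-1,\lfloor\log_{16}(1/M)\rfloor\}$ and $s=\sqrt M$ if $M\le1/16$.

Then (C.2) holds and $\mathbb E_\mu(N)\ge\frac1{24}\min\{p-1,\ell\}$.

### 3.2 Unboundedness of the exponent

One might hope that $P_X$ always dominates a fixed multiple of some product measure, as it does for $p=2$. This is false.

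**Example 2.** On $\{-1,1\}^p$, let $p_X$ be proportional to $\exp(-\kappa|x_1+\dots+x_p|/\sqrt p)$, where $\kappa>0$ solves $\kappa+\kappa^2/2=\log(1/M)$. Then (C.2) holds for every $p$. However, if $P_X\ge aQ$ for a product probability measure $Q$, then $a\le M^{-1}e^{-\kappa\sqrt p/2}$.

The decay $e^{-ck\log k}$ in (3) cannot be improved either, except for the value of $c$.

**Example 3.** Let $\gamma=M^{1/3}$, and let $\nu$ be the law of $p$ independent Bernoulli variables with parameter $\gamma/(2p)$. Set $p_X=1/\gamma$ outside the origin, and put the remaining mass at the origin. Then (C.2) holds and

$$\mu\big(N\ge (p-1)/3\big)\ge(2p)^{-p}.$$

## 4 Application to SA

Let $Y=\eta(\mathbf X)$ be square integrable, with $V(Y)>0$. As in [8], $H_u$ is the space of square integrable functions of $X_u$. Its subspace $H_u^0$ consists of the functions orthogonal to $H_v$ for all $v\subsetneq u$. We also use the partial dependence operators

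$$\Pi_v g(x_v)=\int g(x_v,y)\,P_{X_{v^c}}(dy),$$

and the constant

$$K=\Big(1+\pi\sqrt{\tfrac{1-M}{M}}\Big)^2\le\frac{1+\pi^2}{M}.$$

### 4.1 Total sensitivity indices

By Example 2, dimension-free variance inequalities cannot be transferred from a product measure through a uniform comparison of densities. We adapt instead the interpolation used by Ivanisvili, van Handel and Volberg [15] on the discrete cube.

**Lemma 2.** *Assume (C.1) and (C.2). Let $v\subseteq\mathcal P_p$, and let $g$ and $(g_i)_{i\notin v}$ belong to $L^2(P_X)$, with $g-g_i\in H_{\{i\}^c}$. Then*

$$\|g-\Pi_vg\|^2\le K\sum_{i\notin v}\|g_i\|^2 .$$

The total index of $X_i$ is $T_i=\mathbb E[V(Y\mid X_{\{i\}^c})]/V(Y)$; see Kucherenko *et al.* [18]. For independent inputs, $\sum_iT_i\ge1$. For general dependent inputs, all the $T_i$ may vanish.

**Theorem 2.** *Under (C.1) and (C.2),*

$$\sum_{i=1}^pT_i\ge\frac1K\ge\frac{M}{1+\pi^2}.$$

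*For every $p\ge2$ and $0<M<1$, there are a distribution satisfying these conditions and a model with $\sum_iT_i=M$.*

Since $K\to1$ as $M\to1$, the classical inequality is recovered with its constant. Theorem 2 also says that the random scan Gibbs sampler for $P_X$ has spectral gap at least $1/(Kp)$.

### 4.2 Generalized decomposition and indices

Under (C.1) and (C.2), there is a unique decomposition $Y=\sum_u\eta_u$ with $\eta_u\in H_u^0$ [8, Theorem 1]. By hierarchical orthogonality, the generalized indices of [8] can be written $S_u=\mathrm{Cov}(\eta_u,Y)/V(Y)$.

For sums over the sets $u$ with $|u|\le d$, Lemma 1 of [8] gives the left inequality of (4) below with the constant $(1-\sqrt{1-M})^{\binom p1+\dots+\binom pd}$. The next result removes $p$. For $d=1$, such a bound also follows from Bradley's inequality for interlaced maximal correlations [6].

**Theorem 3.** *Assume (C.1) and (C.2). Let $d\ge1$ and $\Lambda=d!\,(400/M)^d$. For any $h_u\in H_u^0$, $|u|\le d$,*

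$$\frac1\Lambda\sum_u\|h_u\|^2\le\Big\|\sum_uh_u\Big\|^2\le\Lambda\sum_u\|h_u\|^2 . \tag{4}$$

*In particular, if $\eta_u=0$ for $|u|>d$, then $\sum_u|S_u|\le\Lambda$.*

## 5 Conclusions and Perspectives

For a given $M$, Condition (C.2) allows only a bounded total amount of dependence, however many inputs share it. This restricts its use with many strongly dependent inputs, for which $M$ must be exponentially small. On the other hand, when the condition holds, the total indices and the low order HOFD obey bounds that do not involve $p$.

Some constants remain unknown. We have not determined whether $\sup_pD(p,M)/\log^2(1/M)$ converges as $M\to0$. The best constant in the Efron-Stein inequality under (C.2) lies between $1/M$ and $K$. We make no claim of optimality for $\Lambda$.

## Appendix A: Comparison with the independent distribution

### A.1 Blocks of nearly independent inputs

We use a variant of the Hellinger process (see [16]), rescaled so that the estimates keep the right order when $M$ is close to $1$. Set $\lambda=1-M^9$ and, for $a,b>0$,

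$$\varphi(a,b)=\frac{(a-b)^2}{\lambda\,\big(\max(a,b)-M^9\min(a,b)\big)}=\frac{(a-b)^2}{\lambda\,\big(|a-b|+\lambda\min(a,b)\big)} .$$

This function is symmetric, homogeneous of degree one, and at most $|a-b|/\lambda$. It is convex in $b$. Indeed, on each side of $a$ it is a square divided by a positive affine function, and both one-sided derivatives vanish at $a$. Moreover,

$$\varphi(a,b)\le2\varphi(a,c)+2\varphi(c,b). \tag{5}$$

If $c$ lies between $a$ and $b$, this holds because the denominators on the right are at most the one on the left. Otherwise, by convexity, one of $\varphi(a,c)$ and $\varphi(c,b)$ is already at least $\varphi(a,b)$.

For positive probability densities $f,g$ with respect to $P_{X_i}$, let

$$\Delta(f,g)=\int\varphi(f,g)\,dP_{X_i}\le 2/\lambda .$$

For $i\notin u$, let $q_{i|u}=w_{u\cup\{i\}}/w_u$ be the conditional density of $X_i$ given $X_u$. Define

$$e(i,u)=\mathbb E\,\Delta(q_{i|u},1)=\mathbb E_\mu\,\varphi(w_{u\cup\{i\}},w_u),\qquad \mathcal E(B)=\sum_{i\in B}e(i,B_{<i}).$$

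We have $e(i,\emptyset)=0$. If $u\subseteq u'$ and $i\notin u'$, then $q_{i|u}(y)=\mathbb E(q_{i|u'}(y)\mid X_u)$. Jensen's inequality therefore gives

$$e(i,u)\le e(i,u'). \tag{6}$$

**Lemma 3.** *There is $A\subseteq\mathcal P_p$ such that $\mathcal E(A)+\mathcal E(A^c)\le16\,\ell$.*

*Proof.* Let $0\le k\le p$, $v\subseteq\{1,\dots,k\}$ and $J=\{k+1,\dots,p\}$. Set

$$\Theta_{k,v}(x_v)=2^{-|J|}\sum_{A\subseteq J}\ \sum_{i\in J}\mathbb E\big[\Delta(q_{i|v\cup A_{<i}},1)\ \big|\ X_v=x_v\big].$$

Let $\Theta$ be the largest of the essential suprema of these functions. It is finite, being at most $2p/\lambda$. We will show that $\Theta\le8\ell+\Theta/2$.

*Step 1: the two-color vector.* Fix $k$, $v$, and $x_v$ outside a null set. Under a probability $\mathbb Q$, let $A$ be a uniform subset of $J$, and let $\bar A=J\setminus A$. Given $A$, draw $x_A$ from the law of $X_A$ given $X_v=x_v$. Independently, draw $x_{\bar A}$ from $P_{X_{\bar A}}$. Let $\mathcal G_i$ be generated by $A_{\le i}$ and $x_{k+1},\dots,x_i$. For $i\in J$, put

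$$\alpha_i=q_{i|v\cup A_{<i}},\qquad\beta_i=q_{i|\bar A_{<i}},\qquad\gamma_i=q_{i|v\cup J_{<i}} .$$

Given $\mathcal G_{i-1}$, the index $i$ belongs to $A$ with probability $1/2$. Then $x_i$ has density $\alpha_i$ if $i\in A$, and $\beta_i$ otherwise.

Given $(A,x_A)$, the function $\alpha_i$ is fixed, while $\beta_i(y)$ has mean $1$ for almost every $y$. By Jensen's inequality,

$$\Theta_{k,v}(x_v)=\mathbb E_{\mathbb Q}\sum_{i\in J}\Delta(\alpha_i,1)\le\mathbb E_{\mathbb Q}\sum_{i\in J}\Delta(\alpha_i,\beta_i). \tag{7}$$

*Step 2: the likelihood ratio.* For $k\le i\le p$, let

$$\rho_i=\frac{w_{v\cup J_{\le i}}}{w_{v\cup A_{\le i}}\ w_{\bar A_{\le i}}}.$$

Then $\rho_k=1$, and $\rho_i\ge M$ by (1). The ratio $t_i=\rho_i/\rho_{i-1}$ equals $\gamma_i(x_i)/\alpha_i(x_i)$ if $i\in A$, and $\gamma_i(x_i)/\beta_i(x_i)$ otherwise. Hence $(\rho_i)$ is a $\mathbb Q$-martingale. By homogeneity and (5),

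$$\mathbb E_{\mathbb Q}\big[\varphi(t_i,1)\mid\mathcal G_{i-1}\big]=\tfrac12\Delta(\gamma_i,\alpha_i)+\tfrac12\Delta(\gamma_i,\beta_i)\ge\tfrac14\Delta(\alpha_i,\beta_i). \tag{8}$$

Let $\tau$ be the first $i$ with $\rho_i>M^{-7}$, and $\tau=\infty$ if there is none. Doob's inequality for the nonnegative martingale $\rho_i-M$ gives

$$\mathbb Q(\tau\le p)\le\frac{1-M}{M^{-7}-M}=\frac{M^{-1}-1}{M^{-8}-1}\le\frac18. \tag{9}$$

*Step 3: the terms $i\le\tau$.* The martingale $\sigma_i=(\rho_i-M^2)/(1-M^2)$ starts from $1$, and is at least $M/(1+M)=e^{-\ell}$. Its ratios $s_i=\sigma_i/\sigma_{i-1}$ have conditional mean $1$, so

$$\mathbb E_{\mathbb Q}\sum_{i\in J}(s_i-1-\log s_i)=-\mathbb E_{\mathbb Q}\log\sigma_p\le\ell .$$

We have $s_i-1=(t_i-1)/\kappa_i$, where $\kappa_i=1-M^2/\rho_{i-1}>0$. On the event $\{i\le\tau\}\in\mathcal G_{i-1}$, we have $\kappa_i\le\lambda$. Recall that $s-1-\log s\ge(s-1)^2/(2\max(s,1))$ for all $s>0$. On this event, it follows that

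$$s_i-1-\log s_i\ge\frac{(t_i-1)^2}{2\kappa_i\big(\kappa_i+(t_i-1)_+\big)}\ge\frac{(t_i-1)^2}{2\lambda\big(\lambda+(t_i-1)_+\big)}\ge\frac12\varphi(t_i,1).$$

The last inequality uses $\lambda+(t-1)_+\le|t-1|+\lambda\min(t,1)$. Together with (8), this yields

$$\mathbb E_{\mathbb Q}\sum_{i\in J,\ i\le\tau}\Delta(\alpha_i,\beta_i)\le8\ell. \tag{10}$$

*Step 4: the terms $i>\tau$.* Let $j\in J$. Given $\mathcal G_j$, the set $A\setminus A_{\le j}$ is a uniform subset of $\{j+1,\dots,p\}$. Its coordinates follow their $P_X$-conditional law given $x_{v\cup A_{\le j}}$. Therefore

$$\mathbb E_{\mathbb Q}\Big[\sum_{i>j}\Delta(\alpha_i,1)\ \Big|\ \mathcal G_j\Big]=\Theta_{j,\,v\cup A_{\le j}}(x_{v\cup A_{\le j}})\le\Theta .$$

The same holds for $\beta_i$, with $\bar A_{\le j}$ in place of $v\cup A_{\le j}$. We apply these bounds on $\{\tau=j\}$ and sum over $j$. By (5) and (9),

$$\mathbb E_{\mathbb Q}\sum_{i\in J,\ i>\tau}\Delta(\alpha_i,\beta_i)\le4\Theta\ \mathbb Q(\tau\le p)\le\Theta/2. \tag{11}$$

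Now (7), (10) and (11) give $\Theta\le8\ell+\Theta/2$, that is $\Theta\le16\ell$.

Finally, let $A$ be a uniform subset of $\mathcal P_p$. The event $\{i\in A\}$ is independent of $A_{<i}$, so $\mathcal E(A)$ and $\mathcal E(A^c)$ both have mean $\Theta_{0,\emptyset}/2\le8\ell$. Some $A$ thus has the required property. ∎

**Lemma 4.** *For every $B\subseteq\mathcal P_p$, both $\mu(\min_jw_{B_{\le j}}<M^9)$ and $\|P_{X_B}-\bigotimes_{i\in B}P_{X_i}\|_{TV}^2$ are at most $3\,\mathcal E(B)$.*

*Proof.* Let $F(t)=(1-t)_+^2/\lambda^2$ for $t\ge M^9$, and $F(t)=2(1-t)/\lambda-1$ for $0\le t\le M^9$. This function is convex. Its derivative takes values in $[-2/\lambda,0]$ and is $2/\lambda^2$-Lipschitz. With $y=|b-a|/\lambda$, we get

$$F(b)-F(a)-F'(a)(b-a)\le\min(y^2,2y)\le\frac{3y^2}{1+y}.$$

Since $\varphi(a,b)=y^2/(y+\min(a,b))$, the left side is at most $3\varphi(a,b)$ when $\min(a,b)\le1$. It vanishes when $\min(a,b)>1$.

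Apply this to the increments of the $\mu$-martingale $(w_{B_{\le j}})_j$, which starts from $1$. The linear terms have mean zero, so $\mathbb E_\mu F(w_B)\le3\mathcal E(B)$.

As $F\ge1$ on $[0,M^9]$, the first bound follows from Doob's inequality for the submartingale $F(w_{B_{\le j}})$. The total variation distance equals $\mathbb E_\mu(1-w_B)_+$, and $(1-t)_+^2\le F(t)$ for $t\ge0$. This gives the second bound. ∎

*Proof of Lemma 1.* Take $A$ from Lemma 3. Set $e_i=e(i,A_{<i})$ for $i\in A$, and $e_i=e(i,(A^c)_{<i})$ otherwise. Then $\sum_ie_i\le16\ell$.

Run through $A$ in increasing order. Add the current index to the current block if the sum of the $e_i$ over the block, its first element excepted, remains at most $\theta/3$. Otherwise, open a new block with this index. Treat $A^c$ in the same way.

Each time a block is closed in this manner, its elements other than the first, together with the new index, carry a sum greater than $\theta/3$. These sets are disjoint, so there are at most $2+48\ell/\theta$ blocks.

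If $B$ is contained in a block, the first element of $B$ contributes $0$ to $\mathcal E(B)$. By (6), each other element $i$ contributes at most $e_i$. Hence $\mathcal E(B)\le\theta/3$, and Lemma 4 concludes. ∎

### A.2 Dimension-free lower bound on the density

*Proof of Theorem 1.* We use a stopping argument of Hoffmann-Jørgensen type [12]. Let $B^1,\dots,B^r$ be the blocks of Lemma 1.

Cut $B^j$ into consecutive segments as follows. Add its elements in increasing order to the current segment $I$. Close $I$ as soon as $w_I<M^9$, and start a new segment with the next element. Let $G_j$ be the number of closed segments.

Under $\mu$, the coordinates after a closing time are independent of those already seen. By Lemma 1, applied to the rest of the block, another segment is closed with conditional probability at most $\theta$. Thus $\mu(G_j\ge n)\le\theta^n$, and $G_1,\dots,G_r$ are independent under $\mu$.

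Applying (1) to its last element, we see that a closed segment satisfies $w_I\ge M^{10}$. The final open segment, possibly empty, satisfies $w_I\ge M^9$. Joining the segments by (1) gives $w_{B^j}\ge M^{11G_j+9}$. Joining the blocks then gives

$$N\le10\,r+11\sum_{j=1}^rG_j. \tag{12}$$

With $\theta=1/2$, we have $\mathbb E_\mu G_j\le1$. Hence $\mathbb E_\mu N\le21(2+96\ell)\le2100\,\ell$, because $\ell\ge\log2$. This proves (2).

For (3), we may assume $k>256\ell$. Take $\theta=64\ell/k$, so that $r\le2+3k/4\le k$. By (12), $N\ge21k$ implies $\sum_jG_j\ge k$. Therefore

$$\mu(N\ge21k)\le\sum_{n_1+\dots+n_r=k}\ \prod_{j}\mu(G_j\ge n_j)\le\binom{k+r-1}{k}\theta^k\le(4\theta)^k .$$

The converse statement is Example 1. ∎

*Proof of Corollary 1.* We have $KL(\mu\|P_X)=-\mathbb E_\mu\log w\le\log(1/M)\,\mathbb E_\mu N$, which gives the upper bound in the first item. The lower bound is proved with Example 1.

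Next, $\mathbb E_\mu(w^{-q})\le\sum_{k\ge0}M^{-21q(k+1)}\mu(N\ge21k)$. By (3), this series is bounded in terms of $M$ and $q$ only. Finally, Hölder's inequality gives

$$\mathbb E_\mu|g|^r\le\|g\|^r\big(\mathbb E_\mu w^{-r/(2-r)}\big)^{1-r/2}.\qquad∎$$

*Proof of Corollary 2.* Let $P$ be the law of the sequence, and $\mu$ the product of its marginals. The martingale $w_{\{1,\dots,n\}}$ converges $\mu$-a.s. to the density $w_\infty$ of the absolutely continuous part of $P$. By (2) and Fatou's lemma,

$$\mathbb E_\mu\log_+(1/w_\infty)\le2100\,\ell\log(1/M).$$

Thus $w_\infty>0$ $\mu$-a.s., and $\mu\ll P$. By Jensen's inequality, the absolutely continuous part has mass at least $c=M^{2100\ell}$. The same bound holds for the law $P_{>n}$ of $(X_i)_{i>n}$, relative to the product $\mu_{>n}$ of its marginals.

Let $\mu(E)=0$. For almost every $(x_1,\dots,x_n)$, the section of $E$ is $\mu_{>n}$-null, so its complement has $P_{>n}$-probability at least $c$. The inequality $P\ge M\,P_{\le n}\otimes P_{>n}$ extends from cylinders to all measurable sets. Hence $P(E^c\mid X_1,\dots,X_n)\ge Mc$ for all $n$. Lévy's zero-one law gives $P(E)=0$, so $P\ll\mu$.

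In the stationary case, the ergodic averages of an indicator $\mathbf 1_E$ converge to $\mu(E)$ $\mu$-a.s., hence $P$-a.s. Their mean under $P$ is $P(E)$, so $P=\mu$. ∎

## Appendix B: Examples of distributions

*Proof of Example 1.* Adding independent inputs changes neither $w$ nor the validity of (C.2), so we take $p=n$. Write $t^{(j)}=t(t+1)\cdots(t+j-1)$. If color $a$ appears $n_a$ times in $x$, then

$$p_X(x)=\frac{\prod_a(s/m)^{(n_a)}}{s^{(n)}}.$$

The marginal laws have the same form, and $t^{(j+j')}\ge t^{(j)}t^{(j')}$. For $|u|=j$ with $1\le j\le n-1$, we obtain

$$\frac{p_X}{p_{X_u}p_{X_{u^c}}}\ge\frac{s^{(j)}s^{(n-j)}}{s^{(n)}}=\prod_{i=0}^{n-j-1}\frac{s+i}{s+j+i}\ge\frac{s}{s+j}\binom{n-1}{j}^{-1}.$$

In the first case, this bound equals $M$. In the second, it is at least $s\,4^{1-n}\ge M$. So (C.2) holds.

Let $E$ be the event that the $n$ colors are distinct. Then $\mu(E^c)\le n^2/(2m)\le1/2$, and $w=\prod_{i=1}^{n-1}s/(s+i)$ on $E$. In the first case, $N=1$ on $E$ and $\ell<3$. In the second, $N\ge(n-1)/2$ on $E$ and $\lfloor\log_{16}(1/M)\rfloor\ge\ell/6$. In both cases, $\mathbb E_\mu N\ge\frac1{24}\min\{p-1,\ell\}$.

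Finally, $KL(\mu\|P_X)=\log(1/M)\,\mathbb E_\mu N-\mathbb E_\mu\log_+w$. Since $w\le1$ on $E$ and $w\le m^n$ everywhere, the last term is at most $n^3\log m/(2m)$. Letting $m\to\infty$ gives the lower bound of Corollary 1. ∎

*Proof of Example 2.* Let $\nu$ be uniform, $Z_u=p^{-1/2}\sum_{i\in u}x_i$ and $Z=Z_{\mathcal P_p}$. Then $p_X=e^{-\kappa|Z|}/C$, with $C\ge e^{-\kappa}$ by Jensen's inequality. We have $|Z|\ge|Z_u|+\mathrm{sign}(Z_u)Z_{u^c}$ and $\cosh t\le e^{t^2/2}$, so

$$p_{X_u}\le C^{-1}\exp\Big(-\kappa|Z_u|+\frac{\kappa^2|u^c|}{2p}\Big).$$

Thus $p_{X_u}p_{X_{u^c}}\le e^{\kappa+\kappa^2/2}p_X=p_X/M$.

Suppose that $P_X\ge aQ$. There are a sign $\epsilon$ and a set $u$ with $|u|\ge p/2$ such that $Q(x_i=\epsilon)\ge1/2$ for all $i\in u$. Evaluating both measures on $\{x_i=\epsilon,\ i\in u\}$ gives $a\le p_{X_u}(\epsilon,\dots,\epsilon)\le M^{-1}e^{-\kappa\sqrt p/2}$. ∎

*Proof of Example 3.* Let $a=\nu(x\ne0)\le\gamma/2$. Then $p_X(0)=(1-a/\gamma)/(1-a)$ lies between $1/(2-\gamma)\ge\gamma$ and $1$. So $\gamma\le p_X\le1/\gamma$, and $p_X\ge\gamma^3p_{X_u}p_{X_{u^c}}$. Each $X_i$ is Bernoulli with parameter $1/(2p)$. The point $(1,\dots,1)$ therefore has $\mu$-mass $(2p)^{-p}$, and there $w=\gamma^{p-1}$. ∎

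## Appendix C: Application to SA

### C.1 Total sensitivity indices

For $A\subseteq\mathcal P_p$, let $r_A=w_Aw_{A^c}/w$. Then $0\le r_A\le1/M$, $\mathbb E(r_A\mid X_A)=1$ and $\Pi_Ag=\mathbb E(r_Ag\mid X_A)$. Consequently,

$$\|\Pi_Ag\|^2\le\frac{\|g\|^2}{M},\qquad\mathbb E\big[(r_A-1)^2\mid X_A\big]\le\frac{1-M}{M}. \tag{13}$$

*Proof of Lemma 2.* For $0<t<1$, let $\mathbf E_t$ be the expectation over a random set $A\supseteq v$ containing each $i\notin v$ independently with probability $t$. The variables $\xi_i=(\mathbf 1_{i\in A}-t)/\sqrt{t(1-t)}$, $i\notin v$, are orthonormal. For a set function $G$, let $\partial_iG(A)=G(A\cup\{i\})-G(A\setminus\{i\})$. Then

$$\frac{d}{dt}\mathbf E_tG=\sum_{i\notin v}\mathbf E_t\,\partial_iG,\qquad\mathbf E_t\,\partial_iG=\frac{\mathbf E_t(\xi_iG)}{\sqrt{t(1-t)}}. \tag{14}$$

As $g-g_i$ does not depend on $x_i$, we have $\partial_i\Pi_Ag=\partial_i\Pi_Ag_i$. Hence

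$$g-\Pi_vg=\int_0^1\sum_{i\notin v}\mathbf E_t\,\partial_i\Pi_Ag_i\ dt .$$

Let $\|\psi\|=1$ and $\psi_A=\mathbb E(\psi\mid X_A)$. Since $\langle\psi,\Pi_Ag_i\rangle=\langle r_A\psi_A,g_i\rangle$, we get

$$\langle\psi,g-\Pi_vg\rangle=\int_0^1\sum_{i\notin v}\langle a_i(t)+b_i(t),g_i\rangle\,dt,$$

where $a_i(t)=\mathbf E_t\,\partial_i\psi_A$ and $b_i(t)=\mathbf E_t\,\partial_i[(r_A-1)\psi_A]$.

By Pythagoras' theorem, $\|\partial_i\psi_A\|^2=\partial_i\|\psi_A\|^2$. Jensen's inequality and (14) give $\sum_i\|a_i(t)\|^2\le\frac d{dt}\mathbf E_t\|\psi_A\|^2$. The right side has integral at most $1$, so

$$\int_0^1\Big(\sum_i\|a_i(t)\|^2\Big)^{1/2}dt\le1 .$$

By (14), Bessel's inequality and (13),

$$\sum_i\|b_i(t)\|^2\le\frac{\mathbf E_t\|(r_A-1)\psi_A\|^2}{t(1-t)}\le\frac{1-M}{M\,t(1-t)} .$$

Since $\int_0^1dt/\sqrt{t(1-t)}=\pi$, the Cauchy-Schwarz inequality yields $\langle\psi,g-\Pi_vg\rangle\le\sqrt K\,(\sum_i\|g_i\|^2)^{1/2}$. It remains to take the supremum over $\psi$. ∎

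*Proof of Theorem 2.* Apply Lemma 2 with $v=\emptyset$, $g=Y$ and $g_i=Y-\mathbb E(Y\mid X_{\{i\}^c})$.

For the second statement, take the urn of Example 1 with $n=2$ and $s=M/(1-M)$, which satisfies (C.2) for any $M$. Then $X_2$ copies $X_1$ with probability $1-M$, and is drawn independently otherwise. Let $Y=g(X_1)+g(X_2)$, with $g$ centered and of unit variance. We find $V(Y)=2(2-M)$ and $\mathbb E[V(Y\mid X_2)]=M(2-M)$. So $T_1=T_2=M/2$, and the other indices vanish. ∎

### C.2 Generalized decomposition and indices

*Proof of Theorem 3.* The constant $h_\emptyset$ is orthogonal to the other terms, so we may assume that it is zero. Set

$$f=\sum_uh_u,\qquad f_v=\sum_{u\supseteq v}h_u,\qquad\tilde h_v=P_{H_v^0}\Pi_vf,$$

where $P_{H_v^0}$ is the orthogonal projection onto $H_v^0$.

*Step 1: a recursion on the order.* Since $\Pi_vh_u\in H_{u\cap v}$, only the sets $u\supseteq v$ contribute to $\tilde h_v$. Thus $\tilde h_v=P_{H_v^0}\Pi_vf_v$. Also, $f_v-h_v$ is orthogonal to $H_v$. It follows that

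$$\|f_v-\Pi_vf_v\|^2=\|f_v-h_v\|^2+\|h_v-\Pi_vf_v\|^2\ge\|f_v-h_v\|^2+\|h_v-\tilde h_v\|^2=\|f_v-\tilde h_v\|^2 .$$

Let $(z_v)$ be either of the families $(h_v)$ and $(\tilde h_v)$. Lemma 2, with $g=f_v$ and $g_i=f_{v\cup\{i\}}$, gives

$$\|f_v-z_v\|^2\le K\sum_{i\notin v}\|f_{v\cup\{i\}}\|^2. \tag{15}$$

Put $a_j^2=\sum_{|v|=j}\|f_v\|^2$ and $\zeta_j^2=\sum_{|v|=j}\|z_v\|^2$. Then $a_j\le\zeta_j+\sqrt{(j+1)K}\,a_{j+1}$ and $a_{d+1}=0$. Hence

$$a_j\le\sum_{k=j}^d\sqrt{K^{k-j}\,k!/j!}\ \zeta_k .$$

By the Cauchy-Schwarz inequality and $\sum_{1\le j\le k\le d}k!/j!\le4\,d!$,

$$\sum_{j=1}^da_j^2\le4\,d!\,K^{d-1}\sum_v\|z_v\|^2. \tag{16}$$

Take $z_v=h_v$. Using (15) with $v=\emptyset$, we get $\|f\|^2\le Ka_1^2\le4\,d!\,K^d\sum_u\|h_u\|^2$. As $K\le11/M$, this proves the right inequality in (4).

*Step 2: a bound on the $\tilde h_v$.* Let $D_v=\sum_{A\subseteq v}(-1)^{|v\setminus A|}\Pi_Af$. Then $P_{H_v^0}D_v=\tilde h_v$. Moreover $D_v=0$ for $|v|>d$, because $\Pi_Ah_u$ depends on $A$ only through $A\cap u$.

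The multi-affine polynomial $\Gamma(y)=\sum_vD_v\prod_{i\in v}y_i$ has degree at most $d$, and $\Gamma(\mathbf 1_A)=\Pi_Af$. By (13) and convexity, $\|\Gamma\|\le\|f\|/\sqrt M$ on $[0,1]^p$.

For $\epsilon\in\{-1,1\}^p$, consider the line $y_i=\frac12+\frac t3(\epsilon_i-\frac12)$. It stays in $[0,1]^p$ for $|t|\le1$, and reaches $\epsilon$ at $t=3$. A real polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded at $3$ by the value of the $d$-th Chebyshev polynomial [21], which is at most $6^d/2$. Applying this to the scalar products of $\Gamma$ with unit vectors gives $\|\Gamma(\epsilon)\|\le6^d\|f\|/(2\sqrt M)$. Averaging the squares over $\epsilon$, we obtain

$$\sum_v\|\tilde h_v\|^2\le\sum_v\|D_v\|^2\le\frac{36^d}{4M}\|f\|^2 .$$

*Step 3: conclusion.* We have $\|h_v\|\le\|f_v\|$. So (16), with $z_v=\tilde h_v$, gives

$$\sum_v\|h_v\|^2\le d!\,K^{d-1}\frac{36^d}{M}\|f\|^2\le\Lambda\|f\|^2 .$$

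Finally, let $\epsilon_u$ be the sign of $S_u$. The two inequalities in (4) give $\|\sum_{u\ne\emptyset}\epsilon_u\eta_u\|^2\le\Lambda^2V(Y)$. Therefore

$$\sum_u|S_u|=\frac{\mathrm{Cov}\big(\sum_{u\neq\emptyset}\epsilon_u\eta_u,\ Y\big)}{V(Y)}\le\Lambda.\qquad∎$$
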